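# Worst-case iteration counts for simultaneous grouping pursuit and feature selection over a graph

Claude

*Autonomous unpublished manuscript*

**Summary**

Zhu, Shen and Pan (2013) group and select regression coefficients over a graph with a difference convex algorithm that terminates after finitely many iterations. We determine how far "finitely many" can be improved in terms of two quantities: the condition number $\kappa$ of the Gram matrix, and the ratio $r\ge1$ between the two penalty levels. For every graph and every design of full column rank, the number of iterations is at most $\kappa\min(\kappa,r^2)$ times a polynomial in the number $p$ of predictors. Examples show that these exponents cannot be lowered when $p$ may grow faster than $\log\kappa$. The worst-case exponent of $\kappa$ is therefore one for either penalty alone, and two for both together when their ratio is unrestricted. The examples have standardized predictors and no erroneous edges. Started from zero, and with probability tending to one as the sample size grows, the algorithm ends exactly at the oracle estimator, but only after exponentially many iterations in $p$.

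**Key words:** Condition number, difference convex programming, finite convergence, networks, truncated $L_1$ penalty.

## 1 Introduction and background

When predictors are linked by a known network, as genes are, one may wish to discard the irrelevant ones and let linked predictors share a coefficient size. Zhu, Shen and Pan [15] do both with two truncated $L_1$ penalties, one on the nodes of a graph and one on its edges; see [10, 11, 13] for related methods. Their estimate is computed by a difference convex (DC) algorithm, which solves one convex penalized regression per iteration. Theorem 1 of [15] states that the algorithm terminates exactly after finitely many iterations, and this is presented as an advantage over smooth nonconvex penalties. Our question is how many iterations are needed.

Existing results do not answer it. Finite termination is a general feature of polyhedral DC programs [9], but the argument, that no linearization can recur, gives an exponential bound. Tight rates for general DC algorithms are obtained in [1, 6]. They concern approximate stationarity, and their slow examples are not penalized regressions. For feature selection alone, [3, 14] show that reweighted Lasso schemes reach the oracle estimator in a few steps, under conditions on the design, signal strength and tuning. We know of no polynomial bound on exact termination for the algorithm of [15], even for orthonormal designs.

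We obtain three results. First, for designs of full column rank the iteration count is at most $\kappa\min(\kappa,r^2)$ times a polynomial in $p$, whatever the graph, response and truncation level. Second, the exponents in this bound are optimal when $p$ may grow faster than $\log\kappa$. In the worst case, the iteration counts of grouping pursuit and of feature selection thus multiply. Third, slow convergence can occur when the graph is correct and the final answer is the oracle estimator. In our examples the count is exponential in $p$, and every iterate but the last two omits an informative predictor.

The upper bound follows the energy method for threshold networks [5], in which each step releases a fixed amount of energy. That method does not apply directly, because groups can split or merge by arbitrarily small amounts. We combine the level-set structure of the convex part of the penalty [2] with an integrality argument, and show that a step releasing little energy must lower a combinatorial potential.

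The lower bound uses a counter with geometrically graded weights. This idea comes from exponential examples for symmetric networks [4, 7]; results of a similar kind are known for $k$-means [12] and the Lasso path [8]. Here the counter must be a least squares problem with standardized columns, and it must waste almost none of its condition number.

Sections 2 and 3 recall the method and its algorithm. Section 4 states the bounds, Section 5 constructs the examples, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2 The method

Consider $Y=X\beta^0+\varepsilon$, where $X$ is a fixed nonzero $n\times p$ matrix and $\varepsilon\sim N(0,\sigma^2I)$. The predictors are the nodes of an undirected graph with edge set $\mathcal E$. The method of [15] minimizes

$$g(\beta)=\tfrac12\|Y-X\beta\|^2+\lambda_1\sum_{j=1}^pJ_\tau(|\beta_j|)+\lambda_2\sum_{(j,j')\in\mathcal E}J_\tau\big(\big||\beta_j|-|\beta_{j'}|\big|\big),\tag{1}$$

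where $J_\tau(x)=\min(x/\tau,1)$, $\tau>0$, and $\lambda_1,\lambda_2\ge0$ are not both zero.

The true groups are the classes of predictors with equal $|\beta^0_j|$. An edge is *erroneous* if it joins two different groups. The *oracle estimator* $\hat\beta^{ol}$ is the least squares estimator given the true zeros, the true groups and the relative signs within groups.

Write $M=p+|\mathcal E|$ and $\mu_l=\lambda_l/\tau$. Let $\mu_-$ and $\mu_+$ be the smallest and largest positive values among $\mu_1,\mu_2$, and put $r=\mu_+/\mu_-$. Thus $r=1$ when only one penalty is used. Let $\Lambda_-$ and $\Lambda_+$ be the extreme eigenvalues of $X^TX$, and $\kappa=\Lambda_+/\Lambda_-$.

## 3 Computation

The decomposition in [15] is $g=g_1-g_2$, with

$$g_1(\beta)=\tfrac12\|Y-X\beta\|^2+P(\beta),\qquad P(\beta)=\mu_1\sum_j|\beta_j|+2\mu_2\sum_{(j,j')\in\mathcal E}\max(|\beta_j|,|\beta_{j'}|),$$

and $g_2=\sum_{i=1}^M\omega_i\varphi_i$. There is one *term* $\varphi_i$ for each node and each edge. Its *slope* $a_i(\beta)$ is the following subgradient, where $e_j$ is a coordinate vector and $\operatorname{sign}(0)=0$.

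* A node $j$ has $\omega_i=\mu_1$ and $\varphi_i=\max(|\beta_j|-\tau,0)$. It is *truncated* if $|\beta_j|>\tau$, and then $a_i=\operatorname{sign}(\beta_j)e_j$. Otherwise $a_i=0$.
* An edge $(j,j')$ has $\omega_i=\mu_2$ and $\varphi_i=\max(2|\beta_j|-\tau,\,2|\beta_{j'}|-\tau,\,|\beta_j|+|\beta_{j'}|)$. It is *truncated* if one endpoint, say $j$, has $|\beta_j|>|\beta_{j'}|+\tau$, and then $a_i=2\operatorname{sign}(\beta_j)e_j$. Otherwise $a_i=\operatorname{sign}(\beta_j)e_j+\operatorname{sign}(\beta_{j'})e_{j'}$.

Let $\chi_i(\beta)$ be the indicator of truncation, which is determined by the slope. Then $\|a_i\|_1\le2$, and

$$\varphi_i(\beta')\ge\langle a_i(\beta),\beta'\rangle-\tau\chi_i(\beta),\quad\text{with equality at }\beta'=\beta.\tag{2}$$

**Algorithm 1** [15]. Given $\beta^{(0)}$, for $k=0,1,\dots$ put $q^{(k)}=\sum_i\omega_ia_i(\beta^{(k)})$, and let $\beta^{(k+1)}$ be an exact solution of

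$$\min_\beta\ g_1(\beta)-\langle q^{(k)},\beta\rangle.\tag{3}$$

A solution exists because the objective is nonnegative, convex and piecewise quadratic. Since $q^{(k)}\in\partial g_2(\beta^{(k)})$, each iteration lowers $g$ by at least as much as it lowers the objective of (3).

The *iteration count* $T$ is the first $k\ge1$ at which $\beta^{(k)}$ itself solves (3). Term $i$ *changes at* $k$ if $a_i(\beta^{(k)})\ne a_i(\beta^{(k-1)})$. At every $1\le k<T$, some term of positive weight changes.

The algorithm in [15] also perturbs an iterate when a coefficient size, or a difference of sizes across an edge, equals $\tau$. We omit this step, which our examples never invoke. For any full-rank design it is almost surely not invoked at any $k\ge1$. Indeed, there are finitely many values of $q$ and finitely many patterns of signs and orderings of sizes. For each such pair, the solution of (3) coincides with a Gaussian vector that has a density on the subspace spanned by the pattern. A tie confines this vector to a hyperplane that misses the origin.

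## 4 Theory

### 4.1 Upper bounds

Throughout, $C$ denotes an absolute constant.

**Theorem 1** *For every graph, response and choice of $(\lambda_1,\lambda_2,\tau)$, the following hold.*

*(a) If $X$ has full column rank, then from any initial value,*
$$T\le C\min\big(M^8\kappa r^2,\ M^{14}\kappa^2\big).$$

*(b) For $X$ of any rank and $\beta^{(0)}=0$, we have $T\le CM^6\big(1+\Lambda_+\|Y\|^2/\mu_-^2\big)$.*

For orthonormal designs, part (a) gives a polynomial bound that is free of the data and the tuning. Its proof uses $\Lambda_-$ only on differences of iterates. It therefore extends to $p>n$ if all iterates have at most $s$ nonzero entries, with $\Lambda_-$ replaced by the smallest $2s$-sparse eigenvalue, assumed positive.

Two lemmas underlie the theorem.

**Lemma 1** *(Level sets) For $k\ge1$ and $t\ge0$, let $v_t$ have entries $\operatorname{sign}(\beta^{(k)}_j)\,\mathbb I(|\beta_j^{(k)}|>t)$. Then*
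$$g(\beta^{(k)})-g(\beta^{(k+1)})\ge\frac{\langle q^{(k)}-q^{(k-1)},v_t\rangle_+^2}{2p\Lambda_+}.$$

**Lemma 2** *(Counting) Let $\mathcal F$ consist of the node terms, the edge terms, or both. Suppose that $\bar\mu>0$, $W\ge1$ and integers $N_i\ge0$, equal for terms of the same type, satisfy*
$$|\omega_i-\bar\mu N_i|\le\frac{\bar\mu}{8M},\qquad\omega_i\le W\bar\mu\qquad(i\in\mathcal F).$$
*Let $I=\{k_0+1,\dots,k_1\}$, with $k_0\ge0$, be an interval in which no term of positive weight outside $\mathcal F$ changes. Call $k\in I$* counted *if a term of $\mathcal F$ with $N_i>0$ changes at $k$. Call it* long *if $g(\beta^{(k)})-g(\beta^{(k+1)})\ge\bar\mu^2/(8p\Lambda_+)$. Then*
$$\#\{\text{counted }k\}\le12M^3\big(1+\#\{\text{long }k\}\big).\tag{4}$$
*If $X$ has full column rank, the right side is at most $792M^6W^2\kappa$.*

### 4.2 Lower bounds and the sharp exponent

**Theorem 2** *Let $B\ge3$ be odd and $R=3000B$. There are constants $C_B,h_B\ge1$ with the following property. Take an integer $m\ge1$, put $p=4Bm+8$, and choose one of three cases:*

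*(i) grouping alone: $\lambda_1=0$, with $h=0$;*

*(ii) selection alone: $\lambda_2=0$, with $h=0$;*

*(iii) both: $\lambda_2/\lambda_1=R^{h/2}$, where $h$ is any integer with $h_B\le h\le m/2$.*

*Then there exist a $p\times p$ correlation matrix $\Sigma$ with condition number at most $C_Bp^2R^{m-h}$, a graph whose edges are disjoint, a vector $\beta^0$, and numbers $\mu_1^*,\mu_2^*\ge0$ (in the prescribed ratio) and $\tau_0,\epsilon_0>0$, as follows. No edge is erroneous, and each nonzero true group is an edge or a single node. Whenever*
$$X^TX=n\Sigma,\qquad\|X^T\varepsilon\|\le n\epsilon_0,\qquad0<\tau\le\tau_0,\qquad\lambda_l=n\tau\mu_l^*,$$
*Algorithm 1 started at zero satisfies*
$$T\ge B^m\quad\text{and}\quad\beta^{(T)}=\hat\beta^{ol},$$
*and each $\beta^{(k)}$ with $k\le T-2$ sets an informative coefficient to zero.*

By Markov's inequality, the condition on $\varepsilon$ fails with probability at most $p\sigma^2/(n\epsilon_0^2)$. Taking $B=3$ gives $T\ge3^{(p-8)/12}$.

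The examples meet the statistical conditions of [15] for large $n$. No other grouping with as small a support and no cut edge can represent $\beta^0$. Since $\Sigma$ is nonsingular, the degree of separation $C_{\min}$ of [15] is a positive constant. Also, $\tau$ may be as small as Theorem 3 of [15] requires.

A fixed tolerance on the decrease of $g$ does not shorten the run for large $n$. Consecutive iterates in the proof stay a fixed distance apart, so each step lowers $g$ by at least a constant multiple of $n$.

**Corollary 1** *Let $\bar\kappa\to\infty$, and let $\bar p=\bar p(\bar\kappa)$ satisfy $\bar p/\log\bar\kappa\to\infty$ and $\log\bar p/\log\bar\kappa\to0$. Fix $a\ge0$. The largest value of $T$ over all problems with standardized predictors, $p\le\bar p$, $\kappa\le\bar\kappa$, $r\le\bar\kappa^{\,a}$ and $\beta^{(0)}=0$ is*
$$\bar\kappa^{\,1+\min(1,2a)+o(1)}.$$
*It is $\bar\kappa^{1+o(1)}$ for either penalty alone, and $\bar\kappa^{2+o(1)}$ when $r$ is unrestricted.*

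## 5 Examples

We first build a quadratic loss $S$ in $p-2$ coefficients. The last two predictors are added in the Appendix to standardize the design. Until then, take $(\mu_1,\mu_2)$ to be $(0,1)$, $(1,0)$ or $(R^{-h/2},1)$ in cases (i), (ii) and (iii). The constant $C_B$ depends only on $B$ and may change from line to line.

### 5.1 Cells

The predictors come in pairs $(j,j')$, called *cells*. Each cell has two coordinates $(\xi,\xi')$ and a weight $\omega$.

* An *edge cell* is an edge of the graph, with $(\xi,\xi')=(\beta_j+\beta_{j'},\beta_j-\beta_{j'})$ and $\omega=\mu_2$.
* A *node cell* is a pair of isolated nodes, with $(\xi,\xi')=(\beta_j,\beta_{j'})$ and $\omega=\mu_1$.

Suppose that at the previous iterate each of $\xi,\xi'$ was zero or greater than $\tau$. Let $\iota,\iota'\in\{0,1\}$ indicate which were positive. By the formulas for the slopes, either kind of cell contributes

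$$\omega\big(|\xi|-\iota\xi+|\xi'|-\iota'\xi'\big)\tag{5}$$

to (3). For an edge cell this uses $|\xi|+|\xi'|=2\max(|\beta_j|,|\beta_{j'}|)$, and $\beta_j-|\beta_{j'}|=\min(\xi,\xi')$ when $\xi,\xi'\ge0$. In case (iii) the nodes of an edge cell also carry node terms, which we treat as a perturbation.

There are $2B$ *relay* cells at each level $i=1,\dots,m$, and three *control* cells at level $m+1$. All are edge cells in case (i) and node cells in case (ii). In case (iii), levels $1,\dots,h$ consist of node cells and the others of edge cells.

Put $c_i=R^i$. From now on $j=(i,t)$, $1\le t\le2B$, indexes a relay, and $c_j=c_i$. Parametrize the cells by

$$(\xi,\xi')=\frac{c_j}{\omega}(b_j+u_j,\ b_j-u_j)\quad\text{for relays},\qquad(\xi,\xi')=\frac{c_{m+1}}{\omega}(w_l,d_l),\ \ l=0,1,2,\quad\text{for controls}.$$

The loss will hold $b_j$ near 1, and a relay will rest at $u_j=\pm b_j$. In an edge cell these two positions are the two relative signs inside a correctly fused pair.

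### 5.2 The design

Let $\delta=0.01$, $\alpha=\frac14-2\delta$ and $\nu=\delta/R$. Call relay $(i,t)$ a *sensor* if $t$ is even and $i\ge2$. Define $\gamma_j$ by $\alpha\gamma_j=\frac34-\nu$ for sensors and $\alpha\gamma_j=\frac34+\delta$ for the other relays, so that $3.2<\gamma_j<3.31$. For $i\le m$, put

$$z_i=u_{i,1}-u_{i,3}+\dots+u_{i,2B-1},\qquad y_i=u_{i,2}-u_{i,4}+\dots+u_{i,2B}.$$

Set $z_{m+1}=1$ and $y_{m+1}=2w_1-1$. With the conventions $u_{i,0}=z_{i+1}$ and $u_{i,2B+1}=y_{i+1}$, define

$$F_i=\frac\alpha2\sum_{t=1}^{2B}\big(u_{i,t}-\gamma_{i,t}z_{i+1}+(\gamma_{i,t}-1)w_2\big)^2+\frac\delta2\sum_{t=0}^{2B}(u_{i,t}-u_{i,t+1})^2\qquad(i\le m),$$

$$F_{m+1}=\frac{1-\nu}2(1-w_1)^2+\frac38(1-w_2)^2+\frac12(w_1-w_2)^2,\qquad\zeta=w_0-3-\frac54\sum_j\frac{c_j}{c_{m+1}}u_j.$$

The loss is

$$S=\sum_{i=1}^{m+1}c_iF_i+\frac K2\sum_jc_j(b_j-1)^2+\frac{c_{m+1}}2\big(\zeta^2+d_0^2+d_1^2+d_2^2\big),\tag{6}$$

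where $K$ is a large constant that depends only on $B$. It vanishes at the point $\beta^*$ given by $u_j=b_j=w_1=w_2=1$ and $\zeta=d_l=0$. We will use repeatedly that $\sum_jc_j\le10^{-3}c_{m+1}$.

Each level is driven towards the sign $z_{i+1}$, one relay at a time. Each odd-numbered relay reverses $z_i$ and so restarts the level below. The sensor after it waits until that level has finished. The variable $w_0$ sets the initial position, and $w_1,w_2$ bring the run to the oracle estimator.

For a variable $\theta$ at level $i$, call $\phi_\theta=-c_i^{-1}\partial S/\partial\theta$ its *pull*. Write $\phi_j$ for the pull on $u_j$. Let $\nu_j=\nu$ for sensors and $\nu_j=\delta/2$ otherwise.

**Lemma 3** *(Counter) There are sign vectors $x^0=-\mathbf 1,x^1,\dots,x^D=\mathbf 1$, with $D=2(B+\dots+B^m)$, such that $x^{l+1}$ differs from $x^l$ in a single relay $j_l$. At $u=x^l$ and $w_1=w_2=\zeta=0$, the following hold.*

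*(a) If $l<D$ and $j=j_l$, then $1+\nu_j\le-x^l_j\phi_j\le1+3\nu_j$.*

*(b) Every other relay has $|\phi_j|\le1-\nu_j$.*

*(c) Every relay has $x_j^l\phi_j\le0.54$. If $l\ge1$ and $j=j_{l-1}$, then $x^l_j\phi_j\ge0.49$.*

*(d) $\phi_{w_1}$ equals $1-\nu$ for $l<D$ and $1+3\nu$ for $l=D$, and $0.74\le\phi_{w_2}\le0.76$.*

**Lemma 4** *(Conditioning) As a function of $\beta$, $S$ has a positive definite Hessian with condition number at most $C_BR^{m-h}$.*

Lemma 4 is where the second penalty matters. A cell at level $i$ has curvature of order $\omega^2/c_i$. With two values of $\omega$, the lower and upper parts of the counter can occupy the same range of curvatures.

## 6 Discussion

The finite convergence theorem of [15] can be strengthened to a bound polynomial in $p$ and $\kappa$, and Corollary 1 gives the best exponent of $\kappa$. It cannot be strengthened to a bound polynomial in $p$ alone. Keeping the two penalty levels within a bounded ratio keeps the exponent at one.

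We have not optimized the powers of $M$. The examples have badly conditioned designs and coefficients of very different sizes, so they do not describe typical data. They concern the linearization (3) started from zero. They do not rule out faster convergence from other initial values, or for reweighting schemes that drop truncated terms instead of linearizing them.

## 7 Appendix

**Proof of Lemma 1:** Write $\beta=\beta^{(k)}$ and $v=v_t$, and assume $v\neq0$. The coordinates in the support of $v$ are nonzero and strictly larger in size than all others. Hence $P(\beta+sv)=P(\beta)+sP(v)$ for all $s\ge0$ and all sufficiently small $s<0$.

Thus $g_1(\beta+sv)$ is quadratic in $s$ on this range. Its derivative at zero is $\langle q^{(k-1)},v\rangle$, since $\beta$ solves the previous subproblem. Moving from $\beta$ to $\beta+sv$ therefore lowers the objective of (3) by
$$s\langle q^{(k)}-q^{(k-1)},v\rangle-\tfrac12s^2\|Xv\|^2.$$
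Use $\|Xv\|^2\le p\Lambda_+$ and maximize over $s\ge0$. ∎

**Proof of Lemma 2:** Write $a_i^{(k)}$ and $\chi_i^{(k)}$ for the values at $\beta^{(k)}$. Define
$$\Gamma_k=\sum_{i\in\mathcal F}N_i\chi_i^{(k)},\qquad Z_k=\sum_{i\in\mathcal F,\,N_i>0}\|a_i^{(k)}\|_0,$$
where $\|\cdot\|_0$ counts nonzero entries.

Take $k\in I$ that is not long, and put $\Delta=\sum_{i\in\mathcal F}N_i(a_i^{(k)}-a_i^{(k-1)})$. For every $t$,
$$\big|\langle q^{(k)}-q^{(k-1)}-\bar\mu\Delta,\ v_t\rangle\big|\le4M\cdot\frac{\bar\mu}{8M}=\frac{\bar\mu}2.$$
If the integer $\langle\Delta,v_t\rangle$ were positive, Lemma 1 would make $k$ long. So it is nonpositive for every $t$. Since $\beta^{(k)}=\int_0^\infty v_t\,dt$, we get $\langle\Delta,\beta^{(k)}\rangle\le0$.

By (2), the numbers
$$G_i=\varphi_i(\beta^{(k)})-\langle a_i^{(k-1)},\beta^{(k)}\rangle+\tau\chi_i^{(k-1)}=\langle a_i^{(k)}-a_i^{(k-1)},\beta^{(k)}\rangle-\tau(\chi_i^{(k)}-\chi_i^{(k-1)})$$
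are nonnegative. Therefore
$$\tau(\Gamma_k-\Gamma_{k-1})=\langle\Delta,\beta^{(k)}\rangle-\sum_{i\in\mathcal F}N_iG_i\le0.$$

Suppose that $\Gamma_k=\Gamma_{k-1}$, and consider the terms with $N_i>0$. Each has $G_i=0$, so its old slope is a subgradient at $\beta^{(k)}$. A term truncated at $\beta^{(k)}$ is differentiable there, and so has not changed. Hence no $\chi_i$ increases. As $\Gamma$ is unchanged, no $\chi_i$ decreases either.

A changing term must then be an edge that is untruncated at both iterates. For such an edge, $G_i=0$ means that $\operatorname{sign}(\beta_j^{(k-1)})\beta_j^{(k)}=|\beta_j^{(k)}|$ at both endpoints. Its slope can change only by entries becoming zero. So $Z_k\le Z_{k-1}$, with strict inequality if $k$ is counted.

We have shown that $(\Gamma_k,Z_k)$ does not increase lexicographically at an iteration that is not long, and decreases if that iteration is counted. The pair takes at most $(M+1)^2(2M+1)\le12M^3$ values, because $\Gamma_k$ is determined by the numbers of truncated nodes and truncated edges. Splitting $I$ at its long iterations gives (4).

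For the last claim, let $\beta=\beta^{(k_0+1)}$ and $\beta'=\beta^{(k_1)}$. Since $q^{(k_0)}\in\partial g_1(\beta)$ and $q^{(k_1)}\in\partial g_2(\beta')$,
$$g(\beta)-g(\beta')\le\langle q^{(k_1)}-q^{(k_0)},\beta'-\beta\rangle-\tfrac12\|X(\beta'-\beta)\|^2\le\frac{\|q^{(k_1)}-q^{(k_0)}\|^2}{2\Lambda_-}\le\frac{8M^2W^2\bar\mu^2}{\Lambda_-}.$$
So at most $64pM^2W^2\kappa$ of the iterations $k<k_1$ in $I$ are long. The right side of (4) is then at most $12M^3(2+64M^3W^2\kappa)\le792M^6W^2\kappa$. ∎

**Proof of Theorem 1:** It suffices to bound an arbitrary $k_1<T$. Let $I=\{1,\dots,k_1\}$.

With one penalty, apply Lemma 2 to its terms, with $\bar\mu=\mu_-$ and $N_i=W=1$. Every iteration in $I$ is counted, so $k_1\le CM^6\kappa$.

With two penalties we use Dirichlet's approximation theorem: for each $x>0$ there are integers $1\le Q\le8M$ and $Q'\ge0$ with $|Qx-Q'|\le1/(8M)$. Call the two types of terms light and heavy, with weights $\mu_-$ and $\mu_+$.

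First take $x=r$, so that $Q'\ge1$. Apply Lemma 2 to all terms, with $\bar\mu=\mu_-/Q$, $W=8Mr$, $N_i=Q$ for light terms and $N_i=Q'$ for heavy terms. Every iteration is counted, so $k_1\le CM^8\kappa r^2$.

Next take $x=1/r$. Apply Lemma 2 with $\bar\mu=\mu_+/Q$, $W=8M$, $N_i=Q$ for heavy terms and $N_i=Q'$ for light terms. It shows that heavy terms change at no more than $CM^8\kappa$ iterations. The remaining iterations form at most $1+CM^8\kappa$ intervals in which only light terms change. Each has length at most $CM^6\kappa$, by Lemma 2 for the light terms with $\bar\mu=\mu_-$ and $N_i=W=1$. Hence $k_1\le CM^{14}\kappa^2$, which proves (a).

For (b), use the choice for one penalty or the choice $x=r$. In both, every iteration is counted and $\bar\mu\ge\mu_-/(8M)$. Since $g\ge0$ and $g(0)=\|Y\|^2/2$, at most $256pM^2\Lambda_+\|Y\|^2/\mu_-^2$ iterations are long. Now apply (4). ∎

**Proof of Lemma 3:** In each $x^l$, the first $\pi_i$ relays of level $i$ will equal $z_{i+1}$, and the rest will equal $-z_{i+1}$. Since $B$ is odd, this gives
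$$z_i=-z_{i+1}(-1)^{\lceil\pi_i/2\rceil},\qquad y_i=-z_{i+1}(-1)^{\lfloor\pi_i/2\rfloor}.\tag{7}$$
Call level $i$ finished if $\pi_i=2B$. At $x^0$ we have $\pi_m=0$, and all lower levels are finished.

A move reverses relay $\pi_i+1$ of the lowest unfinished level $i$, which raises $\pi_i$ by one. If this relay is odd-numbered and $i\ge2$, then $z_i$ changes sign and $\pi_{i-1}$ is reset from $2B$ to 0. No other $\pi$ is affected. By induction, $\pi_i$ is odd at every level above the lowest unfinished one.

Level $m$ moves $2B$ times, and level $i-1$ moves $B$ times as often as level $i$. So the process reaches $\mathbf 1$ after $D$ moves, the last of which reverses $u_{m,2B}$.

Fix a level $i$ and write $z=z_{i+1}$. Differentiating (6) gives
$$z\phi_{i,t}=\alpha\gamma_{i,t}-\tfrac14zu_{i,t}+\delta z(u_{i,t-1}+u_{i,t+1})+\rho_{i,t},\tag{8}$$
where $\rho_{i,t}=-zR^{-1}\partial F_{i-1}/\partial u_{i,t}$ for $i\ge2$, and $\rho_{1,t}=0$. For odd $t$,
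$$|\rho_{i,t}|\le R^{-1}(2B\times0.76\times4.31+2\delta)\le\delta/4.$$
For a sensor,
$$\rho_{i,t}=\nu z(-1)^{t/2-1}(u_{i-1,2B}-y_i),$$
so that $|\rho_{i,t}|\le2\nu$. If this sensor has $t=\pi_i+1$, then (7) gives $\rho_{i,t}=\nu(1+z_iu_{i-1,2B})$. This equals $2\nu$ if level $i-1$ is finished, and 0 otherwise.

If level $i$ is unfinished, then $u_{i,2B+1}=y_{i+1}=-z$. This holds by definition for $i=m$, and by (7) for $i<m$ because $\pi_{i+1}$ is odd. Now (8) gives three cases.

* If $t\le\pi_i$, then $u_{i,t}=u_{i,t-1}=z$, and $0.49\le z\phi_{i,t}\le0.54$. This includes the relay that has just moved.
* If $t\ge\pi_i+2$, the relay and both its neighbors equal $-z$, and $1-3\delta\le z\phi_{i,t}\le1-\frac34\delta$.
* If $t=\pi_i+1$, the neighbors cancel and $z\phi_{i,t}=\alpha\gamma_{i,t}+\frac14+\rho_{i,t}$. Above the lowest unfinished level, the relay is a sensor whose lower level is unfinished, and the value is $1-\nu$. At the lowest unfinished level, the value is $1+\nu$ for a sensor, and lies in $[1+\frac34\delta,1+\frac54\delta]$ otherwise.

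This proves (a)–(c). For (d), differentiation gives
$$\phi_{w_1}=1-\nu+2\nu(1+u_{m,2B}),\qquad\big|\phi_{w_2}-\tfrac34\big|\le10^{-3}\times0.53\times4.31.\qquad∎$$

**Proof of Lemma 4:** Let $S^\circ$ be the quadratic part of $S$. It is obtained by deleting all constants inside the squares, so that now $z_{m+1}=0$. Let $\|\cdot\|_c^2$ be the sum of squares of all variables, each weighted by the $c_i$ of its level. We claim that
$$C_B^{-1}\|\cdot\|_c^2\le S^\circ\le C_B\|\cdot\|_c^2.\tag{9}$$

For the upper bound, note that $F_i$ involves only the relays at levels $i$ and $i+1$ and the variables $w_1,w_2$, with bounded coefficients. Moreover $\sum_jc_j\le c_{m+1}$, and by Cauchy–Schwarz,
$$c_{m+1}\Big(\sum_j\frac{c_j}{c_{m+1}}u_j\Big)^2\le\sum_jc_ju_j^2.\tag{10}$$

For the lower bound, the term $F_{m+1}$ gives $c_{m+1}(w_1^2+w_2^2)\le CS^\circ$. Put $v_{i,t}=u_{i,t}-\gamma_{i,t}z_{i+1}$. The first sums in the $F_i$ then give $\sum_jc_jv_j^2\le CS^\circ$.

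All odd-numbered relays share one value $\gamma$, so $z_i=v_{i,1}-v_{i,3}+\dots+v_{i,2B-1}+\gamma z_{i+1}$. As $\gamma/\sqrt R<\frac12$,
$$\sqrt{c_i}\,|z_i|\le\Big(Bc_i\sum_tv_{i,t}^2\Big)^{1/2}+\tfrac12\sqrt{c_{i+1}}\,|z_{i+1}|.$$
The triangle inequality gives $\sum_ic_iz_i^2\le4B\sum_jc_jv_j^2$, and hence $\sum_jc_ju_j^2\le C_BS^\circ$. The term in $\zeta$, together with (10), controls $w_0$. The variables $b_j$ and $d_l$ appear separately in (6). This proves (9).

A cell at level $i$ contributes to $\|\cdot\|_c^2$ the squared norm of its two coefficients times $\omega^2/c_i$, up to a factor of 2. In all three cases $c_i/\omega^2$ lies in $[R^{h+1},R^{m+1}]$. For the node cells of case (iii), this holds because it equals $R^{h+i}$ with $1\le i\le h\le m/2$. The lemma follows. ∎

**Proof of Theorem 2:** We trace an idealized run, show that it is stable, and then standardize the design.

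*Step 1: optimality conditions.* Call $s_j=\iota-\iota'$ the state of relay $j$. It is $\pm1$ if the previous iterate had $u_j=\pm b_j$. It is 0 if that iterate had $|u_j|<b_j$ or was the initial value.

As a function of $u_j$, (5) equals $c_j\{2\max(|b_j|,|u_j|)-s_ju_j\}$ plus a constant. For fixed $b_j>0$, the following conditions are therefore sufficient for $(u,w)$ to minimize $S$ plus the terms (5):

$$\begin{aligned}&u_j=\pm b_j\ \text{ and }\ 0\le\pm(\phi_j+s_j)\le2,&&\text{or}&&|u_j|<b_j\ \text{ and }\ \phi_j+s_j=0;\\&w_l=0\ \text{ and }\ |\phi_{w_l}+\iota_l|\le1,&&\text{or}&&w_l>0\ \text{ and }\ \phi_{w_l}+\iota_l=1.\end{aligned}\tag{11}$$

The minimizer is unique by Lemma 4. In particular, a relay in state $\pm1$ may stay in place if $|\phi_j|\le1$. Note that $\phi_{w_0}=-\zeta$, and that $\zeta$ adds $\frac54\zeta$ to each $\phi_j$.

*Step 2: the ideal run.* Fix $b_j=1$ and $d_l=0$. Ignore the noise and the node terms of edge cells.

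Iterate 1 is $u=-\mathbf1$, $w_1=w_2=0$, $\zeta=-1$. Indeed, all states are zero and $w_0>1$. By Lemma 3, $-\phi_j\in[0.2,1.8]$ for every relay, and both $\phi_{w_1}$ and $\phi_{w_2}$ lie in $(0,1-\nu]$. So (11) holds. All later iterates have $\iota_0=1$, $\zeta=0$ and $w_0>1$.

For $0\le l<D$, we claim that iterate $l+2$ is
$$u=(1-\theta_l)x^l+\theta_lx^{l+1},\qquad w_1=w_2=0,$$
where $\theta_l$ is chosen so that $-x_j^l\phi_j=1$ for $j=j_l$. At fixed $\zeta$, the derivative $-\partial\phi_j/\partial u_j$ lies between $\frac14$ and $C_B$. Lemma 3(a) thus gives $1/C_B\le\theta_l\le0.03$.

By induction, the states in this subproblem are the entries of $x^l$, except that $j_{l-1}$ has state 0 when $l\ge1$. Parts (a) and (c) of Lemma 3 show that $j_l\ne j_{l-1}$. So relay $j_l$ satisfies the equality in (11). Pulls are affine in $u$, so every other relay has
$$|\phi_j|\le(1-\theta_l)(1-\nu_j)+\theta_l(1+3\nu_j)\le1-\nu/2.$$
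The same bound holds for $w_1$, and $0.74\le\phi_{w_2}\le0.76$. For $j=j_{l-1}$ we also have $x_j^l\phi_j\ge0.97\times0.49-0.03\times1.02>0.4$. This verifies (11) and proves the claim.

The next three iterates have $u=\mathbf1$. At $u=\mathbf 1$,
$$\phi_{w_1}=(1+3\nu)(1-w_1)-(w_1-w_2),\qquad\phi_{w_2}=(\tfrac34+\epsilon)(1-w_2)+(w_1-w_2),$$
where $\epsilon=\alpha\sum_jc_j(\gamma_j-1)^2/c_{m+1}<0.002$. The conditions (11) for $(w_1,w_2)$ are met as follows.

* Iterate $D+2$ has $w_1=3\nu/(2+3\nu)$ and $w_2=0$, so that $\phi_{w_1}=1$ and $0<\phi_{w_2}<0.76$.
* Iterate $D+3$ solves $(\phi_{w_1},\phi_{w_2})=(0,1)$. The solution is within $0.01$ of $(0.6,0.2)$.
* Iterate $D+4$ solves $(\phi_{w_1},\phi_{w_2})=(0,0)$, so $w_1=w_2=1$.

At these three points, each $\phi_j$ is within $0.03$ of $\alpha(\gamma_j-1)(1-w_2)$, and $0.51\le\alpha(\gamma_j-1)\le0.53$. So $|\phi_j|\le0.6$ throughout. At iterate $D+2$, where $j_{D-1}$ still has state 0, we also have $\phi_j\ge0.48$. Thus the relays satisfy (11) as well.

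Throughout this run, every inequality used in (11), including $|u_j|<b_j$ and $w_l>0$, has slack at least some $\sigma_B>0$ that depends only on $B$.

*Step 3: stability.* Let $0<\eta\le1$, to be chosen, and set $K=5/\eta$. Add to $S$ any linear function small enough to alter each pull by at most $\eta/2$. We show by induction that each actual iterate is close to the ideal one and has the same zero coordinates $\xi,\xi'$.

Suppose this holds for the previous iterate, and that $\tau$ is small enough for (5) to apply. In case (iii), replace the node terms of edge cells in (3) by the linear functions given by their subgradients in the optimality condition at the actual solution. This leaves the solution unchanged. The subgradients are at most $2\mu_1$ in size, so they alter each pull by at most $2\mu_1/\mu_2=2R^{-h/2}$. Choose $h_B$ to make this at most $\eta/2$.

The actual iterate thus minimizes $S$, plus the terms (5), plus a linear function that alters each pull by at most $\eta$. Its optimality conditions give $d_l=0$. The subgradients of (5) with respect to $b_j$ are at most $4c_j$ in size, so they also give $K|b_j-1|\le4+\eta$. Hence $|b_j-1|\le\eta$.

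Fix these values of $b_j$, and form a candidate for $(u,w)$ as follows. Relays at $\pm1$ in the ideal iterate are placed at $\pm b_j$. Controls at zero stay at zero. The remaining variables solve the perturbed equalities in (11).

The equality for $w_0$ moves $\zeta$ by at most $\eta$. Each pull in (11) is an affine function of $(u,w_1,w_2,\zeta)$, whose coefficients have absolute sum at most $C_B$ and do not involve $K$. The other equalities concern either one relay, with slope at least $\frac14$ in size, or a subset of $\{w_1,w_2\}$, with a symmetric coefficient matrix whose eigenvalues are at least $\frac34$ in size.

So the candidate and its pulls are within $C_B\eta$ of the ideal ones, with $C_B$ independent of $K$. Choose $\eta$ so that $C_B\eta<\min(\sigma_B,0.1)/2$. The candidate then satisfies (11), and by uniqueness it is the actual iterate.

All nonzero cell coordinates and coefficients of these iterates are bounded away from zero, uniformly in $\tau$ and in the perturbation. Take $\tau_0$ below this bound. This closes the induction for all $\tau\le\tau_0$, and it excludes ties.

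Let $V$ be the subspace on which $\xi'=0$ in every cell. Iterates $D+3$ and $D+4$ lie in $V$, and have $\xi>0$ in every cell. Hence $q^{(D+4)}=q^{(D+3)}$. Earlier consecutive iterates differ, so $T=D+4$.

The function $P-\langle q^{(D+3)},\cdot\rangle$ vanishes on the part of $V$ where all $\xi$ are positive. The last iterate is therefore a local minimizer, and so the global minimizer, of the perturbed loss over $V$. Every iterate up to $D+2$ has $w_2=d_2=0$, so both coefficients of that cell vanish.

*Step 4: standardization.* Let $H$ be the Hessian of $S$, and $L$ its largest eigenvalue. Let $f$ be the vector with entries $f_k=\{(L-H_{kk})/(2L)\}^{1/2}$. Add two isolated nodes with coefficients $\beta_+,\beta_-$, and put
$$S^+=S(\beta)+\frac L2\big(\beta_+-A-\langle f,\beta\rangle\big)^2+\frac L2\big(\beta_-+A-\langle f,\beta\rangle\big)^2.$$
All diagonal entries of the Hessian of $S^+$ equal $L$. Dividing this Hessian by $L$ gives a correlation matrix $\Sigma$.

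The Hessian equals $U^T\operatorname{diag}(H,L,L)\,U$, where $U$ subtracts $\langle f,\beta\rangle$ from the two new coordinates. Both $U$ and $U^{-1}$ have norm at most $1+\sqrt p$. By Lemma 4, the condition number of $\Sigma$ is at most $C_Bp^2R^{m-h}$.

Subtract from $S^+$ a small linear function, with coefficients $\epsilon_\pm$ on $\beta_\pm$. When $\beta_+>\tau$ and $\beta_-<-\tau$, the optimality conditions for $\beta_\pm$ make the two new residuals $(\epsilon_\pm\mp\mu_1)/L$ at the first iteration and $\epsilon_\pm/L$ afterwards. In either case, the new squares add only $-(\epsilon_++\epsilon_-)f$ to the gradient in $\beta$.

This is a small linear perturbation that is the same at every iteration, so Step 3 applies. The iterates of Step 3 are bounded. For large $A$, the resulting $\beta_\pm$ therefore do satisfy $\pm\beta_\pm>\tau_0$. The conclusions of Step 3 carry over, with $V$ enlarged by the two new coordinates and $\beta^*$ extended to the zero of $S^+$.

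*Step 5: the regression model.* Put $\mu_l^*=\mu_l/L$, with $\mu_l$ as in Section 5. If $X^TX=n\Sigma$ and $\lambda_l=n\tau\mu_l^*$, then $(L/n)g$ has the penalty weights used above. Up to a constant, its loss is
$$S^+(\beta)-\frac Ln\big\langle X^T(Y-X\beta^*),\ \beta\big\rangle.$$
The linear term has coefficient vector $L\{\Sigma(\beta^0-\beta^*)+X^T\varepsilon/n\}$. It is as small as Steps 3 and 4 require if $\beta^0$ is near $\beta^*$ and $\epsilon_0$ is small.

Choose such a $\beta^0$ in $V$, with nonzero coefficient sizes that differ between any two cells or added nodes. Then no edge is erroneous, each nonzero true group is an edge or a single node, and $\hat\beta^{ol}$ is the least squares estimator over $V$. Hence $\beta^{(T)}=\hat\beta^{ol}$ and $T=D+4\ge B^m$. The cell of $w_2$ contains an informative predictor, and its coefficients are zero for $k\le T-2$. ∎

**Proof of Corollary 1:** Since $M\le\bar p^2=\bar\kappa^{o(1)}$, the upper bounds follow from Theorem 1(a).

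For the lower bounds, fix $B$, and let $N$ be the largest integer with $C_B(8BN+8)^2R^N\le\bar\kappa$. Then $R^N=\bar\kappa^{1+o(1)}$. Put $h=\lfloor\min(1,2a)N\rfloor$ and $m=N+h$, so that $2h\le m\le2N$.

If $a=0$, apply case (i) or (ii) of Theorem 2. If $a>0$, apply case (iii), which is available for large $\bar\kappa$. The example has $\kappa\le\bar\kappa$ and $r\le\bar\kappa^{\,a}$. It has $p=O(\log\bar\kappa)$ predictors, so $p\le\bar p$ eventually. Moreover,
$$\frac{\log T}{\log\bar\kappa}\ge\big(1+\min(1,2a)\big)\frac{\log B}{\log(3000B)}-o(1).$$
Letting $B\to\infty$ gives the result. ∎
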